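\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\DeclareMathOperator{\Bin}{Bin}

\title{Multiplayer bandits with too many players:\\ the price of not observing collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits with $K$ arms and $m\geq K$ anonymous players, in the model of Lugosi and Mehrabian where a player may leave the game but cannot return. We determine the minimax regret over $T$ rounds up to factors polynomial in $K$ and $\log T$. Suppose first that the players have no common labeling of the arms. Without collision information, the regret for large $m$ is $T^{\gamma_K}$, where $\gamma_K\in(0,1/2)$ is the transcendental number solving $(1-\gamma)^{1-\gamma}=(1-1/K)^{1-2\gamma}$. With collision information, it drops to $\exp\sqrt{2\log(K/(K-1))\log T}$. If the number of players is unknown, the regret without collision information is $\sqrt T$, even with common labels, whereas common labels and collision information together make it polylogarithmic. Thus, once the players outnumber the arms, not observing collisions can cost a power of $T$.
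\end{abstract}

MSC2020 subject classification: Primary: 68Q32; Secondary: 68W15, 62L12.

\section{Introduction.}
In a multiplayer bandit game, several players repeatedly choose among the same arms. A player who is alone on an arm collects a random reward with unknown mean, while players who choose the same arm \emph{collide} and collect nothing. The players cannot talk to each other, they all run the same algorithm, and they want their total reward to be large. Depending on the feedback model, a player either is told when she has collided or sees only her reward.

When there are more players than arms, the best outcome is that one player sits on each arm and the rest go away. Lugosi and Mehrabian~\cite[Section~5.3.2]{LM} introduced a model for this situation, in which a player may leave the game permanently. The arms need not be compared, since all of them should be used, and a central controller would have zero regret. The difficulty lies in deciding who leaves.

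The regret bounds of~\cite{LM} are exponential in the number of players per arm. In terms of the number of rounds, they are logarithmic if collisions are observed and of square-root order if they are not. One may suspect that this difference is an artifact of the algorithm, since for games with fewer players than arms the two feedback models have turned out to be nearly equivalent (see Section~\ref{sec:related}).

We show that the difference is real. A player who does not observe collisions and has received only zeros has two explanations. Perhaps the arms are crowded, and she should leave. Or perhaps the means are small. In that case the other players have also seen only zeros, and if they all leave, the arms stay idle until the end. Our contributions quantify this dilemma.

\begin{enumerate}
\item For players who share no labeling of the arms and do not observe collisions, we find the minimax regret for every number of players. It grows exponentially at first and then saturates at a power of the horizon, with an explicit transcendental exponent.
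\item If the same players observe collisions, the regret saturates at a level that is larger than every power of the logarithm of the horizon and smaller than every power of the horizon.
\item If the number of players is unknown and collisions are not observed, square-root regret is necessary and sufficient, whether or not the labels are shared. In all remaining cases with shared labels, the regret is polylogarithmic.
\end{enumerate}

\subsection{Models and results.}
There are $K\geq2$ arms, $m\geq K$ players and $T\geq3$ rounds, and we write $[n]\coloneqq\{1,\dots,n\}$. Arm $i$ produces a reward $Y_{i,t}\in[0,1]$ in round $t$. The rewards are i.i.d.\ over the rounds, with unknown means $\mu_1\geq\dots\geq\mu_K$. In each round, every player who is still present either pulls an arm or leaves forever. A player who pulls arm $i$ receives $Y_{i,t}$ if she is alone on it, and 0 otherwise. In the model \emph{with collision information} she also learns whether she was alone. As in~\cite[Section~5.3.2]{LM},
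\[
\textnormal{Regret}=\sum_{t\in[T]}\sum_{i\in[K]}\mu_i\,\mathbf 1[\text{arm $i$ is not pulled by exactly one player in round $t$}].
\]
The \emph{minimax regret} is the infimum over algorithms of the supremum, over reward distributions, of the expected regret. We start with three assumptions. The last two are changed in Section~\ref{sec:changing}.

\begin{description}
\item{Assumption 1.} The players know $K$ and $T$, start together, and run the same algorithm with independent random bits.
\item{Assumption 2.} The players know $m$.
\item{Assumption 3.} The labels are \emph{private}: each player accesses the arms through her own permutation of $[K]$, and these permutations are unknown, independent and uniform.
\end{description}

The algorithms of~\cite[Section~5.3.2]{LM} work under these assumptions, because a player only pulls uniformly random arms or stays where she is. Their expected regret is $O(Ke^{m/K}\sqrt{mT\log(KT)})$ without collision information and $O(mKe^{2m/K}\log T)$ with it. If collisions are not observed but a lower bound $\nu$ on all the means is known, it is $O(mKe^{2m/K}\log(T)/\nu)$. To our knowledge, these are the best earlier bounds for this model, and no lower bound was known.

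Logarithms are natural, and $O(\cdot)$ hides absolute constants. We write $f=\tO(g)$, or $g=\tOm(f)$, if $f\leq C(K\log T)^Cg$ for an absolute constant $C$, and $f=\tTh(g)$ if this holds in both directions. Nothing hidden depends on $m$. Let
\[
b\coloneqq\frac{K}{K-1},\qquad a\coloneqq\log b,\qquad\text{so that}\qquad b\leq2,\quad b^K\leq4,\quad a>1/K.
\]
With $X_q$ denoting a $\Bin(m,q)$ random variable, define
\begin{equation}\label{eq:phi}
\Phi\coloneqq\sup_{1\leq t\leq T}\ \min_{0\leq q\leq1}\ \max\left\{t\,\p{b^{X_q}>t},\ \frac Tt\,\p{X_q<K}\right\}.
\end{equation}
Think of $q$ as the probability that a player is still present after $t$ zeros. The first term is the risk that too many players have stayed, and the second is the risk that too few have. Finally, let $\gamma_K$ be the unique solution in $(0,1/2)$ of
\begin{equation}\label{eq:gamma}
(1-\gamma)^{1-\gamma}=(1-1/K)^{1-2\gamma}.
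\end{equation}

\begin{theorem}\label{thm:first}
Suppose collisions are not observed.

(a) For every $m$, the minimax regret is $\tTh(\Phi)$.

(b) The minimax regret is $\tO(T^{\gamma_K})$ for every $m$, and it is $\tTh(T^{\gamma_K})$ if $m\geq\log^2T$.
\end{theorem}

We have $\gamma_2\approx0.3137$, $\gamma_3\approx0.2415$ and $\gamma_4\approx0.1956$. In general, $\gamma_K$ is transcendental and lies between $1/(K+2)$ and $1/(K+1)$; see Lemma~\ref{lem:exponent}. With collision information, the power of $T$ is replaced by
\[
\Psi\coloneqq\exp\sqrt{2a\log T}.
\]

\begin{theorem}\label{thm:second}
(a) With collision information, the minimax regret is $\tTh(\min\{b^m,\Psi\})$.

(b) If collisions are not observed but the players know a number $0<\nu\leq\mu_K$, then there is an algorithm with expected regret $\tO(\Psi/\nu)$.
\end{theorem}

Since $b^m>e^{m/K}$, the exponential dependence on $m/K$ in~\cite{LM} cannot be avoided under Assumptions 1--3 until it reaches the level $\Psi$. However, for large $m$ all three bounds of~\cite{LM} can be replaced by sublinear bounds that do not involve $m$.

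Next we drop Assumption 2. We say $m$ is \emph{unknown} if one algorithm must serve all $m\in\{K,\dots,T\}$, and the worst case is also taken over $m$. We say the labels are \emph{common} if all players use the same permutation.

\begin{theorem}\label{thm:third}
Suppose $m$ is unknown.

(a) Without collision information, the minimax regret is $\tTh(\sqrt T)$, both for private labels and for common labels.

(b) With collision information and private labels, the minimax regret is $\tTh(\Psi)$.
\end{theorem}

\begin{theorem}\label{thm:fourth}
Suppose the labels are common. If $m$ is known or collisions are observed, then the minimax regret is $\tTh(1)$.
\end{theorem}

Table~\ref{tab} collects the eight cases. Its last row separates the two feedback models without Assumption 3. We have not optimized the hidden factors, and the first row gives a separation only when $\log T$ is large compared with $K\log K$. The sharp dependence on $K$ remains open.

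\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
labels & number of players & collisions observed & collisions not observed\\
\hline
private & known & $\exp\sqrt{2a\log T}$ & $T^{\gamma_K}$\\
private & unknown & $\exp\sqrt{2a\log T}$ & $\sqrt T$\\
common & known & $1$ & $1$\\
common & unknown & $1$ & $\sqrt T$\\
\hline
\end{tabular}
\caption{Minimax regret in the worst case over $K\leq m\leq T$, up to factors polynomial in $K$ and $\log T$.}
\label{tab}
\end{table}

After discussing earlier work in Section~\ref{sec:related}, we prove Theorem~\ref{thm:first} in Section~\ref{sec:first} and Theorem~\ref{thm:second} in Section~\ref{sec:second}. Section~\ref{sec:changing} contains the proofs of Theorems~\ref{thm:third} and~\ref{thm:fourth}.

\section{Related work.}\label{sec:related}
Most of the literature assumes $m\leq K$ and common labels; see the survey of Boursier and Perchet~\cite{survey}.

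\subsection{Model with collision information.}
Rosenski, Shamir and Szlak~\cite{RSS} introduced the musical chairs subroutine on which the algorithms of~\cite{LM} are built. Boursier and Perchet~\cite{BP} used deliberate collisions to transmit bits, and came close to the regret of a central controller. Wang et al.~\cite{Wang} attained that regret asymptotically.

\subsection{Model without collision information.}
Logarithmic regret was obtained in~\cite{LM,BP}. Huang, Combes and Trinh~\cite{HCT} showed that, for Bernoulli rewards with $m<K$ and $\mu_m>\mu_{m+1}$, players who know neither $m$ nor a lower bound on the means can achieve expected regret
\[
O\left(\sum_{i>m}\frac{\log T}{\mu_m-\mu_i}+K^2m\log T+Km^2\log^2\Big(\frac1{\mu_m-\mu_{m+1}}\Big)\log T\right).
\]
So in that regime, hiding the collisions costs only polylogarithmic terms. We borrow two ideas from their paper. First, slow communication is harmless when all the means are small. Second, players can agree on whether to proceed by letting those who are not ready jam the others. Their protocol needs common labels and $m<K$, and ours needs neither.

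Zhang et al.~\cite{Zhang} use the event that the players see only zeros to prove a lower bound of order $K\log T$ for a class of two-player synchronization schemes. For adversarial rewards and $m<K$, Bubeck et al.~\cite{BLPS} conjectured that hiding the collisions costs a power of $T$, and Gan~\cite{Gan} recently refuted this.

\subsection{Other models.}
Games with $m>K$ have been considered when colliding players still receive some reward; see Shi and Shen~\cite{SS}. Players also leave in the dynamic model of~\cite{RSS}, but there the departures are imposed on the algorithm rather than chosen by it.

Private labels are used, under the name of local channel labels, in the theory of cognitive radio networks. Gilbert, Kuhn and Zheng~\cite{GKZ} identify a channel by a time slot in which it was used, and we do something similar. Our signals simulate the beeping model of Cornejo and Kuhn~\cite{CK}, in which ranking anonymous stations by random bit strings is a standard technique; see Chlebus, De Marco and Talo~\cite{CDT}. In these models a station may keep silent and transmit later, so the question of when to leave does not arise.

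\section{Proof of Theorem~\ref{thm:first}.}\label{sec:first}
We begin with a reduction that applies to all four theorems. In the first round the players act independently and with the same distribution. Hence a given arm is pulled by exactly one player with probability at most $\max_p mp(1-p)^{m-1}\leq1/2$. If all rewards equal 1, every algorithm therefore has expected regret at least $K/2\geq1$. Also, the regret never exceeds $KT$. Taking $t=1$ in~\eqref{eq:phi} shows that $\Phi\geq1/2$, and we have $\Phi\leq T$ and $1\leq\Psi\leq2\sqrt T$. So all four theorems are trivial if $T<100K$, and \emph{from now on we assume $T\geq100K$.}

We will use the following form of the Chernoff bound. It follows from $1+x\leq e^x$ and Markov's inequality.

\begin{proposition}\label{prop:chernoff}
Let $X$ be binomial with mean $\lambda$. Then $\E z^X\leq e^{(z-1)\lambda}$ for all $z>0$. Consequently, for every real $x$,

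\noindent(a) $\p{X<x}\leq z^{-x}e^{(z-1)\lambda}$ for $0<z\leq1$, and in particular $\p{X<x}\leq e^{x-\lambda/2}$;

\noindent(b) $\p{X>x}\leq e^{2\lambda-x}$.
\end{proposition}

\subsection{Lower bound for Theorem~\ref{thm:first}(a).}\label{sec:lower}
Fix an algorithm. The \emph{blind run} of a player is the sequence of actions she takes if in every round she is given reward 0 and, in the model with collision information, is told that she has collided. Let $\tau_j\in\{0,\dots,T\}$ be the number of pulls in the blind run of player $j$, and let
\[
V_s\coloneqq|\{j:\tau_j\geq s\}|.
\]
The $\tau_j$ are i.i.d., so $V_s$ is binomial.

The $\tau_j$ depend only on the players' random bits, and not on their permutations. Thus, with private labels and conditionally on all the $\tau_j$, the $V_s$ arms pulled in round $s$ of the blind runs are independent and uniform. Writing $\phi(n)\coloneqq nb^{1-n}$, we get
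\begin{equation}\label{eq:alone}
\p{\text{someone is alone in round $s$ of the blind runs}\mid\tau_1,\dots,\tau_m}\leq\phi(V_s).
\end{equation}
Note that $\phi(n)$ is decreasing for $n\geq K$. If nobody is alone in the first $s$ rounds of the blind runs, then by induction the actual game coincides with the blind runs during these rounds.

The next lemma gives the cost of staying and the cost of leaving.

\begin{lemma}\label{lem:blind}
(a) Suppose the labels are private and all rewards equal 1. Let $n\geq K$ and $0\leq s\leq T$ be integers with $s\phi(n)\leq1/2$. In either feedback model, the expected regret is at least $s\,\p{V_s\geq n}$.

(b) Let $1\leq s\leq\lceil T/2\rceil$ be an integer. Suppose collisions are not observed and all rewards are Bernoulli with mean $1/(2Ks)$. For either kind of labels, the expected regret is at least $\frac{T}{8Ks}\,\p{V_s<K}$.
\end{lemma}
\begin{proof}
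(a) Condition on $V_s\geq n$. By~\eqref{eq:alone}, with probability at least $1/2$ nobody is alone in the first $s$ rounds, and then the regret is at least $Ks\geq2s$.

(b) With probability at least $1/2$, independently of the blind runs, we have $Y_{i,t}=0$ for all $i$ and all $t\leq s$. The actual game then follows the blind runs for $s$ rounds. If also $V_s<K$, some arm is idle in each of the last $T-s+1\geq T/2$ rounds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:first}(a)]
Let $R\geq1$ be the worst-case expected regret of the algorithm. Fix $t\in[1,T]$, let $s=\lceil t/2\rceil\leq t$, and let $q=\p{\tau_1\geq s}$, so that $V_s$ is distributed as $X_q$. Lemma~\ref{lem:blind}(b) gives
\[
\frac Tt\,\p{X_q<K}\leq8KR.
\]
If $t<4$, then $t\,\p{b^{X_q}>t}\leq4R$. Otherwise, let $n$ be the least integer with $b^n>t$. Then $K\leq n\leq2K\log T$ and $\phi(n)\leq2n/t$. We apply Lemma~\ref{lem:blind}(a) with $s'=\lfloor t/(4n)\rfloor$. Since $V_{s'}\geq V_s$,
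\[
t\,\p{b^{X_q}>t}\leq4n(s'+1)\,\p{V_{s'}\geq n}\leq4n(R+1)\leq16KR\log T.
\]
As $t$ was arbitrary, $\Phi\leq16KR\log T$.
\end{proof}

\subsection{Algorithm for Theorem~\ref{thm:first}(a).}
To match this bound, $n$ players must be able to resolve the whole game in about $b^n/\mu_1$ rounds, which is roughly the time needed to see a single reward. They know neither $n$ nor $\mu_1$. Moreover, an unsuccessful try must not disturb the schedule of departures. We achieve this with a subroutine that succeeds either for all players or for none. When it succeeds, it provides a reliable way to communicate.

Let $\ell\coloneqq\lceil20\log T\rceil$. Each player keeps a set of \emph{open} arms, initially all of them, which she orders by her own labels. Let $k$ denote their number. The subroutine has two integer parameters, $S$ and $B$. A \emph{pass} is a period of $SB$ rounds, divided into $S$ \emph{slots} of $B$ consecutive rounds.

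The player draws a \emph{schedule} $y_1,\dots,y_S$ of independent uniformly random open arms. To \emph{follow the schedule} during a pass means to pull $y_s$ throughout slot $s$, for each $s$. She first follows the schedule for one pass. If some slot gives her at least $\ell$ positive rewards, she is \emph{ready}. The first such slot is her \emph{home slot}, and the arm she pulls in it is her \emph{home arm}.

A \emph{signal step} consists of $k$ passes, during which each player either beeps or listens. To \emph{beep}, she pulls her $x$th open arm throughout the $x$th pass, for each $x\in[k]$. To \emph{listen}, she follows her schedule in all $k$ passes. A listener \emph{hears a beep in pass $x$} if her home slot gives no positive reward in that pass.

\SetAlgoProcName{Subroutine}{Subroutine}
\begin{procedure}[ht]
\DontPrintSemicolon
\KwIn{number $S$ of slots, length $B$ of a slot}
\KwOut{success or failure}
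draw a new schedule and follow it for one pass\;
\eIf{ready}
{listen for one signal step\;
output success if no beep was heard, and failure otherwise\;}
{beep for one signal step\;
output failure\;}
\caption{Attempt($S$, $B$)}
\end{procedure}

Let $w\in\{1,2,4,\dots\}$. An \emph{epoch of scale $w$} runs Attempt$(2K\ell\,2^i,\,2\ell w/2^i)$ for $i=0,1,\dots,\log_2w$, and stops at the first success. Every pass in this epoch lasts $4K\ell^2w$ rounds. If $w\leq T$ there are at most $\ell$ attempts, each with at most $2K$ passes. So in all cases the epoch occupies at most $8K^2\ell^3w$ rounds of the game.

The algorithm takes as input a \emph{plan}, which consists of scales $w_0,w_1,\dots$ and probabilities $q_0\geq q_1\geq\cdots$. It has three phases. Signal steps in Phases 2 and 3 use the schedules of the latest successful attempt, and a player listens unless she is told to beep.

\begin{description}
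\item{Phase 1:} The player draws $U$ uniformly from $[0,1)$. For $h=0,1,\dots$, she leaves the game if $U\geq q_h$, and otherwise runs an epoch of scale $w_h$. The phase ends at her first successful attempt.

\item{Phase 2:} The player draws a uniformly random name of $\ell$ bits. For $r=1,\dots,K$, all players without a rank become contenders for rank $r$, and there is one signal step for each bit position. In it, the contenders whose bit is 1 beep, and any other contender who hears a beep stops contending. A contender who survives all $\ell$ steps takes rank $r$. At the end of the phase, the players without a rank leave the game.

\item{Phase 3:} We refer to the players by their ranks. For $r=1,\dots,K-1$, they do the following.
\begin{enumerate}
\item For each $j>r$ in turn, player $j$ beeps for one signal step, and player $r$ notes the pass $x$ in which she hears the beep. She announces $x$ in binary, using $\lceil\log_2K\rceil$ signal steps. Player $j$ concludes that her own $x$th open arm is the home arm of player $r$.
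\item Player $r$ \emph{settles}: she pulls her home arm for the rest of the game. The players $j>r$ remove this arm from their open arms.
\item If at least two players remain unsettled, they run epochs of scales $1,2,4,\dots$ until an attempt succeeds. Nobody leaves during these epochs.
\end{enumerate}
Finally, player $K$ settles on her only open arm.
\end{description}

If an instruction is undefined, the player pulls arbitrary arms from then on. This will happen only on events for which we charge the largest possible regret.

\subsection{Bounding the regret of a plan.}
Throughout this subsection we condition on the players' numbers $U_1,\dots,U_m$, and all statements concern only the first $T$ rounds. We assume $\mu_1>0$, since otherwise the regret is zero. Let
\[
N_h\coloneqq|\{j:U_j<q_h\}|.
\]
A player is \emph{active} if she has neither left nor settled. An attempt is \emph{regular} if all active players start it together, with the same parameters and the same open arms, and no settled player is on an open arm. We define four bad events.

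\begin{enumerate}
\item For some arm $i$ and two disjoint intervals $I,I'\subseteq[T]$ of equal length, $Y_{i,t}$ is positive for at least $\ell$ rounds $t\in I$ and for no round $t\in I'$.
\item For some arm $i$ and some interval $I\subseteq[T]$ with $|I|\mu_i\geq2\ell$, $Y_{i,t}$ is positive for fewer than $\ell$ rounds $t\in I$.
\item In some regular attempt with $n$ players, $k$ open arms and $S\geq K\ell(k/(k-1))^n$, some player has no slot in which she alone is scheduled on the best open arm.
\item Two players draw the same name.
\end{enumerate}

\begin{lemma}\label{lem:bad}
If $N_0\leq T^4$, then with probability at least $1-1/T$ no bad event occurs.
\end{lemma}
\begin{proof}
For the first event, fix $i,I,I'$. Given that there are $r\geq\ell$ positive rewards in $I\cup I'$, their positions form a uniformly random $r$-subset, which lies inside $I$ with probability at most $2^{-r}$. So this event has probability at most $KT^32^{-\ell}\leq T^{-9}$.

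For the second, note that $\p{Y_{i,t}>0}\geq\mu_i$. Proposition~\ref{prop:chernoff}(a) with $z=1/2$ gives the bound $KT^2(2/e)^\ell\leq KT^2e^{-\ell/4}\leq T^{-2}$.

For the third, each slot suits a given player independently with probability $\frac1k(1-1/k)^{n-1}\geq\ell/S$. There are at most $T$ attempts and $T^4$ players, so this event has probability at most $T^5e^{-\ell}\leq T^{-15}$.

The fourth has probability at most $T^82^{-\ell}\leq T^{-5}$.
\end{proof}

\begin{lemma}\label{lem:attempt}
Suppose no bad event occurs.

(i) In a regular attempt, all players have the same output.

(ii) Consider a signal step that uses the schedules of a successful regular attempt, possibly after some players have left. A listener hears a beep in pass $x$ if and only if her home arm is the $x$th open arm of some beeping player. In particular, she hears a beep if and only if somebody beeps.

(iii) Consider an epoch of scale $w$ whose first attempt is regular, with $n$ players and $k$ open arms. Let $\mu^*$ be the largest mean of an open arm. If $w\mu^*\geq(k/(k-1))^n$, then some attempt of the epoch succeeds.
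\end{lemma}
\begin{proof}
A ready player has received a positive reward in her home slot, so nobody else is scheduled on her home arm in that slot. Consider a later pass in which she listens. If a beeping player is on her home arm, her home slot gives only zeros. Otherwise she is alone throughout that slot, and she receives a positive reward because the first bad event does not occur. A beeping player visits every open arm, so this proves (ii).

The same argument applies to the signal step inside the attempt. If all players are ready, nobody beeps and all output success. If some player is not ready, then every ready player hears a beep and all output failure. This proves (i).

For (iii), note that by (i) all attempts of the epoch are regular. Choose $i$ with $2^i\leq(k/(k-1))^n<2^{i+1}$. Then $2^i\leq w\mu^*\leq w$, and the attempt with this index has $S\geq K\ell(k/(k-1))^n$ and $B\mu^*\geq2\ell$. If it is reached, every player is alone on the best open arm in some slot and receives at least $\ell$ positive rewards there. So all players are ready, and the attempt succeeds.
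\end{proof}

Define
\[
\sigma\coloneqq\min\{h:w_h\mu_1\geq b^{N_h}\},\qquad W\coloneqq w_0+\dots+w_\sigma.
\]
These quantities are determined by $U_1,\dots,U_m$.

\begin{lemma}\label{lem:plan}
If $N_0\leq T^4$, $\sigma<\infty$ and $N_\sigma\geq K$, then the conditional expected regret is $O(K^5\ell^3\mu_1W)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bad}, the bad events contribute at most $K$. Assume that none of them occurs. By Lemma~\ref{lem:attempt}(i) and (iii), Phase 1 ends simultaneously for all remaining players, in some epoch $h\leq\sigma$. At that time $N_h\geq K$ players are present.

By Lemma~\ref{lem:attempt}(ii), Phase 2 gives the ranks $1,\dots,K$ to the players with the $K$ lexicographically largest names. In the first iteration of Phase 3, again by (ii), every player $j>1$ correctly identifies the home arm of player 1. So the unsettled players still have the same open arms, and their next attempt is regular. By induction, the same holds in every iteration, and each settled player is alone on her arm.

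Phase 1 takes at most $8K^2\ell^3W$ rounds. Phase 2 and step 1 of the first iteration take at most $2K\ell$ signal steps, hence at most $8K^3\ell^3w_h$ rounds. Each of these rounds costs at most $K\mu_1$, for a total of $O(K^4\ell^3\mu_1W)$.

Now consider the period in which $k$ players are unsettled, where $2\leq k<K$. There are $k$ open arms, and each round costs at most $K\mu^*$, where $\mu^*$ is the largest of their means. If $\mu^*=0$ there is no further regret. Otherwise, since $(k/(k-1))^k\leq4$, an attempt succeeds at a scale of at most $8/\mu^*$. It is followed by at most $K\ell$ signal steps. So the period lasts $O(K^3\ell^3/\mu^*)$ rounds and costs $O(K^4\ell^3)$. There are fewer than $K$ such periods, and $\mu_1W\geq1$, which completes the proof.
\end{proof}

The simplest plan has $w_h=2^h$ and $q_h=1$ for all $h$; we call it the \emph{patient plan}. With $n$ players it gives $\mu_1W\leq4b^n$. Hence, for $K\leq n\leq T^4$,
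\begin{equation}\label{eq:patient}
\text{$n$ players using the patient plan have expected regret $\tO(\min\{b^n,T\})$.}
\end{equation}
They do not need to know $n$, and the bound remains valid if they start in a later round.

\subsection{Upper bound for Theorem~\ref{thm:first}(a).}
The function $F(q)\coloneqq\p{X_q<K}$ is continuous and decreases strictly from 1 to 0 on $[0,1]$. We use the plan defined by
\[
w_h=2^h,\qquad F(q_h)=\min\{1,\,2^{h+1}\Phi/T\}.
\]
Thus the players leave about as quickly as the second term of~\eqref{eq:phi} allows. Since $\Phi\geq1/2$, we have $q_h=0$ whenever $2^h\geq T$, and so $\sigma$ is finite. We claim that
\begin{equation}\label{eq:tail}
\p{b^{N_h}>2^h}\leq2^{-h}\Phi\qquad\text{for all }h\geq0.
\end{equation}
This is trivial if $q_h=0$. Otherwise $2^h<T$, and we let $q$ be a minimizer in~\eqref{eq:phi} for $t=2^h$. Then $F(q)\leq2^h\Phi/T\leq F(q_h)$, so $q_h\leq q$. Hence $N_h$ is stochastically dominated by $X_q$, and~\eqref{eq:tail} follows.

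One danger is not visible in~\eqref{eq:phi}: the players might be too many in one epoch and too few in the next. The following lemma controls this.

\begin{lemma}\label{lem:jump}
For all $h,d\geq1$, we have $\p{b^{N_{h-1}}>2^{d-1}\mid N_h<K}\leq e^{15-d}$.
\end{lemma}
\begin{proof}
Since $F(q_h)>0$, we have $q_h<1$. Let $\rho=(q_{h-1}-q_h)/(1-q_h)$. Given $N_h=n<K$, the variable $N_{h-1}$ is distributed as $n+\Bin(m-n,\rho)$, which lies stochastically between $X_\rho$ and $K+X_\rho$. Therefore
\[
\frac12\leq\frac{F(q_{h-1})}{F(q_h)}=\p{N_{h-1}<K\mid N_h<K}\leq\p{X_\rho<K}\leq e^{K-m\rho/2},
\]
whence $m\rho\leq3K$. As $b^K\leq4$, the inequality $b^{N_{h-1}}>2^{d-1}$ implies $N_{h-1}>(d-1)K/2$. By Proposition~\ref{prop:chernoff}(b), the conditional probability of this is at most
\[
\p{K+X_\rho>(d-1)K/2}\leq e^{K(15-d)/2}.
\]
This proves the lemma for $d\geq15$, and for $d<15$ there is nothing to prove.
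\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:first}(a)]
We have $1/T\leq F(q_0)\leq e^{K-mq_0/2}$, so $\E N_0\leq2(K+\log T)\leq T$. By Markov's inequality, the event $N_0>T^4$ contributes at most 1 to the expected regret.

Let $h_0\geq0$ be the integer with $1\leq\mu_12^{h_0}<2$. Then $\sigma\geq h_0$. By the minimality of $\sigma$, for $d\geq1$,
\begin{equation}\label{eq:late}
\sigma=h_0+d\quad\text{implies}\quad b^{N_{h_0+d-1}}>2^{d-1}.
\end{equation}

First consider the event $N_\sigma\geq K$. Since $N_{d-1}\geq N_{h_0+d-1}$, it follows from~\eqref{eq:tail} and~\eqref{eq:late} that $\p{\sigma=h_0+d}\leq2^{1-d}\Phi$. This also holds for $d=0$, because $2\Phi\geq1$. If $\sigma=h_0+d$, then $\mu_1W\leq2^{d+2}$. Moreover, $N_\sigma\geq K$ forces $2^\sigma<T$, so $d<\ell$. Hence
\[
\E\big[\mu_1W\,\mathbf 1[N_\sigma\geq K]\big]\leq\sum_{d=0}^{\ell-1}2^{d+2}\cdot2^{1-d}\Phi=8\ell\Phi.
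\]
By Lemma~\ref{lem:plan}, this event contributes $O(K^5\ell^4\Phi)$.

Next consider the event $N_\sigma<K$. By~\eqref{eq:late} and Lemma~\ref{lem:jump},
\[
\p{N_\sigma<K}\leq\sum_{d\geq0}F(q_{h_0+d})\,e^{15-d}\leq\frac{4\Phi}{\mu_1T}\sum_{d\geq0}2^de^{15-d}=O\left(\frac{\Phi}{\mu_1T}\right).
\]
The regret is always at most $K\mu_1T$, so this event contributes $O(K\Phi)$. Altogether, the expected regret is $O(K^5\Phi\log^4T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}(b).}
The substitution $c=\gamma/(1-\gamma)$ maps $(0,1/2)$ onto $(0,1)$ and turns~\eqref{eq:gamma} into
\begin{equation}\label{eq:c}
1+c=b^{1-c}.
\end{equation}

\begin{lemma}\label{lem:exponent}
Equation~\eqref{eq:c} has a unique solution. It is transcendental and satisfies $1/(K+1)<c<1/K$.
\end{lemma}
\begin{proof}
The left side increases in $c$ and the right side decreases. At $x=1/(K+1)$ we have $\log(1+x)<x=(1-x)/K<(1-x)a$. At $x=1/K$ we have $\log(1+x)>x-x^2/2>-(1-x)\log(1-x)=(1-x)a$. This gives existence, uniqueness and the bounds.

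If $1-c=u/v$ in lowest terms, then $v\geq2$ and $b$ is the $v$th power of a rational number. Then $K-1$ and $K$ are both perfect $v$th powers, which is impossible. The Gelfond--Schneider theorem says that $\alpha^\beta$ is transcendental whenever $\alpha\neq0,1$ is algebraic and $\beta$ is algebraic and irrational. So if $c$ were algebraic and irrational, exactly one side of~\eqref{eq:c} would be algebraic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}(b)]
Write $\gamma=\gamma_K$, and note that $1-\gamma=1/(1+c)$ and $c(1-\gamma)=\gamma$. By part (a), it suffices to estimate $\Phi$.

For the upper bound, fix $t\in[1,T]$ and let $L=\log(T^{1-\gamma}/t)$. If $L\leq0$, take $q=0$. The two terms in~\eqref{eq:phi} are then $0$ and $T/t\leq T^\gamma$. If $L>0$, let $z=1/\log T$, and take $q=\min\{1,\lambda/m\}$, where
\[
\lambda=\frac{L+K\log\log T}{1-z}\leq L+2+2K\log\log T.
\]
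We have $\p{X_q<K}\leq e^{-L}$. Indeed, this probability is zero if $q=1$, and otherwise we apply Proposition~\ref{prop:chernoff}(a). So the second term is at most $T^\gamma$. For the first term, Markov's inequality, \eqref{eq:c} and $c<1/K$ give
\[
t\,\p{b^{X_q}>t}\leq t^c\,\E b^{(1-c)X_q}=t^c\,\E(1+c)^{X_q}\leq(te^\lambda)^c\leq eT^\gamma\log^2T.
\]
Hence $\Phi\leq eT^\gamma\log^2T$.

For the lower bound, suppose $m\geq\log^2T$ and let
\[
n=\left\lfloor\frac{\log T}{1+a(1+c)}\right\rfloor\geq1,\qquad\lambda=\frac n{1+c},\qquad t=b^{n-1}.
\]
These choices give $e^{-2}T^{1-\gamma}\leq b^ne^\lambda\leq T^{1-\gamma}$, and in particular $t\in[1,T]$. Consider any $q$. If $1-q\geq e^{-\lambda/m}$, then
\[
\frac Tt\,\p{X_q<K}\geq\frac Tt(1-q)^m\geq\frac{T}{te^\lambda}\geq T^\gamma.
\]
Otherwise, $X_q$ stochastically dominates the number of nonempty bins when a Poisson number of balls, with mean $\lambda$, is thrown into $m$ bins. Given that there are $n$ balls, they land in distinct bins with probability at least $1-n^2/(2m)\geq1/2$. Using $n!\leq e\sqrt n\,(n/e)^n$ and~\eqref{eq:c},
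\[
\p{X_q\geq n}\geq\frac{e^{-\lambda}\lambda^n}{2\,n!}\geq\frac{e^{n-\lambda}(1+c)^{-n}}{2e\sqrt n}=\frac{e^{c\lambda}\,b^{-(1-c)n}}{2e\sqrt n}.
\]
Therefore
\[
t\,\p{b^{X_q}>t}\geq\frac{(b^ne^\lambda)^c}{4e\sqrt n}\geq\frac{T^\gamma}{4e^2\sqrt{\log T}}.
\]
The two cases together show that $\Phi\geq T^\gamma/(4e^2\sqrt{\log T})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:second}.}\label{sec:second}
With collision information, small means can no longer be mistaken for a crowd, and Lemma~\ref{lem:blind}(b) fails. The remaining risk is that the last players leave in such quick succession that none of them is ever alone. If departures are spread over $t$ rounds, this has probability roughly $\exp(-\log^2(t)/(2a))$, which equals $1/T$ when $t=\Psi$. We now make this precise in both directions.

\subsection{Lower bound for Theorem~\ref{thm:second}(a).}
We use the notation of Section~\ref{sec:lower}. Let all rewards equal 1, let $R\geq1$ be the expected regret, and let $t=\lceil2R\rceil\leq3R$. If $t>T$, then $R\geq T/3\geq\Psi/3$, so we may assume $t\leq T$.

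Let $n$ be the least integer with $n\geq K$ and $\phi(n)\leq1/(4t)$. Since $\phi(K)\geq1/2$, we have $n>K$, and so $\phi(n-1)>1/(4t)$. It follows that
\begin{equation}\label{eq:n}
t\leq b^n\leq16nt.
\end{equation}
Thus $n/K\leq\log(16nT)$, which gives $n=O(K\log T)$ and $R\geq b^n/(48n)=\tOm(b^n)$. If $m<n$ we are done. We assume $m\geq n$ and show that $b^n=\tOm(\Psi)$.

Split the players into $n$ groups of size $\lfloor m/n\rfloor$, with fewer than $n$ players left over. Let $M_i$ be the largest $\tau_j$ in group $i$. The $M_i$ are i.i.d., and we denote their distribution function by $G$. By Lemma~\ref{lem:blind}(a), we have $\p{V_t\geq n}\leq R/t\leq1/2$. If $V_t<n$, then some group has $M_i\leq t-1$. A union bound gives $G(t-1)\geq1/(2n)$.

We next find a round near which departures are dense at every scale, by an argument in the style of Riesz's rising sun lemma. Let $\eta=1/(8nt)$, and let $s$ maximize $G(s)-\eta s$ over the integers in $[-t,t-1]$. This function is at least $3/(8n)$ at $t-1$, and at most $1/(8n)$ at the negative integers in this range. Hence $s\geq0$, and
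\begin{equation}\label{eq:sun}
G(s)\geq\frac3{8n},\qquad G(s)-G(s-d)\geq\eta d\quad\text{for all }d\in[t].
\end{equation}
For $0\leq i\leq n$, let $d_i=\lceil b^i/(16n^2)\rceil$. By~\eqref{eq:n}, we have $1=d_0\leq\dots\leq d_n\leq t$. Let $\mathcal E$ be the event that $s-d_i<M_i\leq s$ for all $i\in[n]$ and that $\tau_j\leq s$ for every leftover player $j$. Since $\p{\tau_j\leq s}\geq G(s)$ and $t\leq b^n$, \eqref{eq:sun} gives
\[
\p{\mathcal E}\geq\left(\frac3{8n}\right)^n\prod_{i=1}^n\frac{b^i}{128n^3t}\geq(400n^4)^{-n}\,b^{-n^2/2}.
\]

On $\mathcal E$, no blind run has a pull after round $s$. Moreover, $V_{s+1-d}\geq i$ whenever $d_i\leq d\leq s$, because each of the first $i$ groups still has a member present. For $0\leq i<n$, there are at most $b^{i+1}/(16n^2)$ integers $d$ with $d_i\leq d<d_{i+1}$, and $\phi(u)\leq nb^{1-i}$ for all $u\geq i$. Therefore, on $\mathcal E$,
\[
\sum_{r=1}^{s}\phi(V_r)\leq\sum_{i=0}^{n-1}\frac{b^{i+1}}{16n^2}\cdot nb^{1-i}+t\phi(n)\leq\frac{b^2}{16}+\frac14\leq\frac12.
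\]
By~\eqref{eq:alone}, with probability at least $\p{\mathcal E}/2$ all players leave without anyone ever being alone. The regret is then $KT\geq2T$, so $b^n\geq R\geq T\,\p{\mathcal E}$. With $L=\log(800n^4)$, this yields $\log T\leq an^2/2+nL$, and hence
\[
2a\log T\leq(an+L)^2.
\]
That is, $b^n\geq\Psi/(800n^4)$, as required.\qed

\subsection{Upper bounds for Theorem~\ref{thm:second}.}
We treat both parts together. In part (a), put $\nu=1$ and say a player becomes \emph{marked} the first time she is alone on an arm. In part (b), she becomes marked at her first positive reward. In both cases a player knows when she is marked, and an unmarked player who is alone becomes marked with probability at least $\nu$. Let
\[
n=K+\left\lceil\sqrt{2(2K+\log T)/a}\,\right\rceil,\qquad t=\lceil8n\ell b^n/\nu\rceil,\qquad D=\ell t.
\]
Since $b^n\leq b^{K+1}e^{\sqrt{4aK}}\,\Psi=O(\Psi)$, we have $D=\tO(\Psi/\nu)$. The algorithm has two stages, and it does not use $m$.

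\begin{description}
\item{Stage 1:} Player $j$ draws an exponential random variable $\xi_j$ with mean 1, and sets her deadline to $t(1+\xi_j)$. She pulls uniformly random arms for $D$ rounds, except that she leaves if her deadline passes while she is unmarked.
\item{Stage 2:} The unmarked players leave, and the marked players run the patient plan.
\end{description}

\begin{lemma}\label{lem:stages}
If $K\leq m\leq T^4$, this algorithm has expected regret $\tO(\Psi/\nu)$.
\end{lemma}
\begin{proof}
Stage 1 costs at most $KD$, so we may assume $D<T$. Let $N$ be the number of marked players at its end. We show that $N$ is rarely too small and rarely too large.

Condition on the deadlines, and let $V_s$ be the number of deadlines that are at least $s$. Put $p_s=\nu b^{-V_s}/4$ if $V_s\geq K$, and $p_s=0$ otherwise. Let $H_s$ be the number of players marked by the end of round $s$. If $H_{s-1}<K\leq V_s$, then round $s$ has an unmarked player and fewer than $V_s+K$ players in total. So a new player is marked with probability at least $\nu b^{-V_s-K}\geq p_s$. Thus $Z_s=e^{-H_s}\mathbf 1[H_s<K]$ satisfies $\E[Z_s\mid\text{past}]\leq(1-p_s/2)Z_{s-1}$, and
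\[
\p{N<K\mid\text{deadlines}}\leq\exp\Big(K-\frac12\sum_{s\leq D}p_s\Big).
\]
If $m\leq n$, the first $t$ rounds already give $\frac12\sum p_s\geq n\ell\geq K+\log T$, so $\p{N<K}\leq1/T$.

Suppose $m>n$. With probability at least $1-T^4e^{1-\ell}\geq1-1/T$, all deadlines are at most $D$. Let $\Gamma_u$ be the gap between the $u$th and the $(u+1)$th largest of the $\xi_j$. By the memoryless property, these gaps are independent and exponential with means $1/u$, so $\E e^{-\theta\Gamma_u}\leq u/\theta$ for $\theta>0$. There are at least $t\Gamma_u-1$ rounds with $V_s=u$, and $\sum_{u\geq0}b^{-u}=K$. Hence
\[
\p{N<K}\leq\frac1T+e^{2K}\prod_{u=K}^n\frac{8ub^u}{\nu t}\leq\frac1T+e^{2K}\prod_{u=K}^nb^{u-n}\leq\frac1T+e^{2K-a(n-K)^2/2}\leq\frac2T.
\]
In both cases, the event $N<K$ contributes at most $2K$ to the expected regret.

Now let $u\geq K$. If $N\geq u$, then at least $u$ players were present in the round in which the first player was marked, and somebody was alone in that round. So $\p{N\geq u}\leq D\phi(u)$. With $v=\lceil\log(T)/a\rceil\geq K$,
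\[
\E\big[\min\{b^N,T\}\,\mathbf 1[N\geq K]\big]\leq\sum_{u=K}^{v}b^u\,\p{N\geq u}\leq2Dv^2=\tO(D).
\]
By~\eqref{eq:patient}, the event $N\geq K$ contributes $\tO(D)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:second}]
Let $\lambda=2(K+\log T)$. Before the first round, each player stays with probability $\min\{1,\lambda/m\}$ and leaves otherwise. By Proposition~\ref{prop:chernoff},
\begin{equation}\label{eq:thin}
\p{\text{between $K$ and $3\lambda$ players stay}}\geq1-2/T.
\end{equation}
Lemma~\ref{lem:stages} now gives expected regret $\tO(\Psi/\nu)$ for every $m$. This proves part (b), and also part (a) when $b^m\geq\Psi$. If $b^m<\Psi$, then $m\leq K\log T\leq T^4$, and the patient plan has expected regret $\tO(b^m)$ by~\eqref{eq:patient}.
\end{proof}

\section{Changing the assumptions.}\label{sec:changing}
Assumption 1 is essential: players with distinct identities in $[m]$ could simply agree that the first $K$ of them stay. We now discuss the other two assumptions.

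\subsection{Unknown number of players.}
If $m$ is unknown, a player must react to a run of zeros in the same way whether there are $K$ players or $T$ players.

\begin{proof}[Proof of Theorem~\ref{thm:third}]
In part (b), the upper bound is Lemma~\ref{lem:stages}, and the lower bound is Theorem~\ref{thm:second}(a) with $m=T$. It remains to prove part (a).

For the lower bound, the labels may be of either kind. Let $s=\lceil\sqrt{T/K}/4\rceil$, so that $Ks\leq\sqrt{KT}/2\leq T/20$. The probability $q=\p{\tau_1\geq s}$ that a blind run lasts at least $s$ rounds does not depend on $m$.

If $q\leq1/2$, take $m=K$. Then $\p{V_s<K}\geq1/2$, and Lemma~\ref{lem:blind}(b) gives an instance with expected regret at least $T/(16Ks)\geq\sqrt{T/K}/8$.

If $q>1/2$, take $m=T$ and let all rewards equal 1. With probability at least $1/2$ we have $V_s\geq T/2$. A player follows her blind run until her first positive reward, and at most $Ks\leq T/20$ players receive one in the first $s$ rounds. So more than $K$ players pull an arm in each of these rounds, which forces a collision. The expected regret is at least $s/2\geq\sqrt{T/K}/8$.

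For the upper bound, we may assume private labels, since players with common labels can permute them at random. Let $w$ be the power of 2 in $[\sqrt T,2\sqrt T)$, and use the plan
\[
w_h=w,\qquad q_h=(3/4)^h.
\]
If $w\mu_1<1$, the regret is at most $K\mu_1T\leq K\sqrt T$. Otherwise, $\sigma$ is at most the first $h$ with $N_h=0$, so
\[
\E\sigma\leq\sum_{h\geq0}\min\{1,\,T(3/4)^h\}=O(\log T).
\]
Since $W=(\sigma+1)w$, Lemma~\ref{lem:plan} shows that the event $N_\sigma\geq K$ contributes $\tO(\sqrt T)$.

Given $N_0,\dots,N_h$, the variable $N_{h+1}$ is $\Bin(N_h,3/4)$. Markov's inequality for $3^{-N_{h+1}}$ gives
\[
\p{N_{h+1}<K\mid N_0,\dots,N_h}\leq\min\{1,\,3^K2^{-N_h}\}\leq\min\{1,\,(9b^{-N_h})^{K/2}\}\leq9b^{-N_h}.
\]
On the event $\sigma>h$, this is at most $9/(w\mu_1)$. As $N_0=m\geq K$, summing over $h$ gives $\p{N_\sigma<K}\leq9\,\E\sigma/(w\mu_1)$. Multiplying by $K\mu_1T$, we see that this event contributes $O(K\sqrt T\log T)$.
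\end{proof}

\subsection{Common labels.}
With common labels, the players can clear an arm by crowding onto another one. This replaces the waiting time $b^n$ by a waiting time linear in $n$.

\begin{proof}[Proof of Theorem~\ref{thm:fourth}]
The lower bound of 1 was proved at the start of Section~\ref{sec:first}.

Suppose first that between $K$ and $T^4$ players are present, and that they know an upper bound $\bar n$ on their number. We change the way schedules are drawn in Phase 1. In slot $s$, a player schedules the arm with label $s$ with probability $1/\bar n$, and the arm with label $s+1$ otherwise, where labels are taken modulo $K$. There are $S/K$ slots $s$ for which the arm with label $s$ is the best arm. In each of them, a given player is alone on it with probability at least
\[
\frac1{\bar n}\left(1-\frac1{\bar n}\right)^{\bar n-1}\geq\frac1{3\bar n}.
\]
The distribution of the schedules was used only to bound the third bad event. So Lemmas~\ref{lem:bad}--\ref{lem:plan} remain valid with $3\bar n$ in place of $b^{N_h}$ in Phase 1. With this change, the patient plan has expected regret $\tO(\bar n)$.

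It remains to reduce the number of players to between $K$ and some known $\bar n=\tO(1)$, in $\tO(1)$ rounds and with failure probability $O(1/T)$. If $m$ is known, this is~\eqref{eq:thin}.

If $m\leq T$ is unknown and collisions are observed, the players run $\lceil12(K+\log T)\rceil$ cycles of $\lceil\log_2T\rceil$ rounds each. In the $i$th round of a cycle, each unmarked player pulls the arm with label 1 with probability $2^{-i}$, and all other players pull the arm with label 2. A player who is alone on the first of these arms becomes marked. At the end, the unmarked players leave.

Suppose a cycle starts with $u\geq1$ unmarked players, and let $i\geq1$ be the least integer with $2^i\geq u$, so that $2^i\leq2u$. If nobody is marked earlier in the cycle, then somebody is marked in its $i$th round with probability $u2^{-i}(1-2^{-i})^{u-1}\geq1/6$. So, while unmarked players remain, each cycle marks one with conditional probability at least $1/6$. By Proposition~\ref{prop:chernoff}(a), fewer than $K$ players are marked with probability at most $1/T$. At most one player is marked per round, so the total number of rounds in the cycles can serve as $\bar n$.
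\end{proof}

\begin{thebibliography}{99}

\bibitem{BP}
E.~Boursier and V.~Perchet.
SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits.
In \emph{NeurIPS}, 2019. arXiv:1809.08151.

\bibitem{survey}
E.~Boursier and V.~Perchet.
A survey on multi-player bandits.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2211.16275.

\bibitem{BLPS}
S.~Bubeck, Y.~Li, Y.~Peres and M.~Sellke.
Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without.
In \emph{COLT}, 2020. arXiv:1904.12233.

\bibitem{CDT}
B.~S. Chlebus, G.~De Marco and M.~Talo.
Naming a channel with beeps.
\emph{Fundamenta Informaticae}, 2017.

\bibitem{CK}
A.~Cornejo and F.~Kuhn.
Deploying wireless networks with beeps.
In \emph{DISC}, 2010.

\bibitem{Gan}
C.~Gan.
Square-root regret for adversarial multiplayer bandits without collision information or shared randomness.
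arXiv:2610.05688, 2026.

\bibitem{GKZ}
S.~Gilbert, F.~Kuhn and C.~Zheng.
Communication primitives in cognitive radio networks.
In \emph{PODC}, 2017. arXiv:1703.06130.

\bibitem{HCT}
W.~Huang, R.~Combes and C.~Trinh.
Towards optimal algorithms for multi-player bandits without collision sensing information.
In \emph{COLT}, 2022. arXiv:2103.13059.

\bibitem{LM}
G.~Lugosi and A.~Mehrabian.
Multiplayer bandits without observing collision information.
\emph{Mathematics of Operations Research}, 47(2), 2022. arXiv:1808.08416.

\bibitem{RSS}
J.~Rosenski, O.~Shamir and L.~Szlak.
Multi-player bandits: a musical chairs approach.
In \emph{ICML}, 2016. arXiv:1512.02866.

\bibitem{SS}
C.~Shi and C.~Shen.
Multi-player multi-armed bandits with collision-dependent reward distributions.
\emph{IEEE Transactions on Signal Processing}, 2021. arXiv:2106.13669.

\bibitem{Wang}
P.-A. Wang, A.~Proutiere, K.~Ariu, Y.~Jedra and A.~Russo.
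Optimal algorithms for multiplayer multi-armed bandits.
In \emph{AISTATS}, 2020.

\bibitem{Zhang}
R.~Zhang, H.~Miyamoto, R.~Combes and S.~Yang.
An efficient synchronization scheme for distributed bandits.
arXiv:2611.09806, 2026.

\end{thebibliography}

\end{document}
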